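# On stability from signed scaled graphs: a correction with a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The signed scaled graph (SSG) was proposed by van den Eijnden, Chen, Scheres, Chaffey and Lanzon to tell phase lead from phase lag in nonlinear systems. Their main theorem concerns two causal finite-gain systems whose loop is well-posed for all feedback scalings in $(0,1]$. It states that uniform separation of the signed graphs gives finite-gain stability for all inputs outside an exceptional set. We show that this is false, by a $2\times2$ rational counterexample and by a scalar nonlinear time-varying one. We then add one hypothesis: input-output pairs whose sign is nearly undetermined must also be separated. Under it, we give a short, self-contained proof of stability for *all* square-integrable inputs, with an explicit gain. The added hypothesis can be dropped if one system is SSG-negative imaginary with an input-independent constant, if one system is linear and produces both signs, or if both are scalar rational transfer functions.

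## I. Introduction

The scaled graph (SG) records the gain and angle of each input-output pair of a system as a complex number [2], [3]. It turns feedback stability into the separation of two planar sets. Because the angle has no sign, lead and lag look the same. Building on [4], the authors of [1] attach a sign by means of the Hilbert transform. Their main result [1, Theorem 2] asserts that separation of the signed graphs gives stability for all inputs outside a set $\mathcal W$, which they expect to be removable.

For unsigned graphs, one line of proof uses a sum rule and a chord condition [3], [5]. Another sorts trajectories into small-gain, large-gain and small-phase cases [6]. An extension to unbounded systems is given in [7]. The only argument for signed graphs that we know of is that of [1]. It follows the second line, adds a case for conjugate points, and ends by citing a homotopy theorem.

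Our aim is a simpler proof. The statement of [1] cannot be proved as it stands, and our first contribution is to refute it. Our second contribution is a corrected theorem, which keeps the hypotheses of [1] and adds a separation condition on pairs with a nearly undetermined sign. Its conclusion is stronger, since no input is excluded. The proof uses the reverse triangle inequality, the Cauchy–Schwarz inequality and a short continuation argument, and it invokes no other stability theorem. Third, we give three classes of loops for which the hypotheses of [1] alone yield stability for all inputs.

Several ingredients are known. The planar estimate (9) below is the computation behind the sum rule of [2]; see [5, Lemma 4]. The continuation argument is that of Megretski and Rantzer [8]. Keeping a third coordinate next to gain and angle is the viewpoint of the Davis–Wielandt shell, which is related to signed graphs of matrices in [9]. Our linear counterexample is guided by the role of strictness in the negative imaginary theorem [10].

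Section II recalls the statement of [1] and refutes it. Section III presents the corrected theorem, Section IV treats system classes, and Section V concludes. The Appendix contains the main proof and the scalar counterexample.

**Notation.** $\mathcal L_2$ is the space of square-integrable signals $[0,\infty)\to\mathbb R^n$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Truncation to $[0,T]$ is denoted by $P_T$, and $\|u\|_T=\|P_Tu\|$. The space $\mathcal L_{2e}$ consists of the signals with $\|u\|_T<\infty$ for all $T$. We write $\tilde u(j\omega)=\int_0^\infty u(t)e^{-j\omega t}dt$, and $^*$ is the conjugate transpose. For $A,B\subset\mathbb C$, let $\operatorname{dist}(A,B)=\inf_{a\in A,b\in B}|a-b|$.

## II. Preliminaries and motivation

### A. Signed scaled graphs

A system is a causal map $H:\mathcal L_2\to\mathcal L_2$ with $H(0)=0$, extended to $\mathcal L_{2e}$ by causality. It has gain at most $\gamma$ if $\|Hu\|\le\gamma\|u\|$ on $\mathcal L_2$. Then also $\|Hu\|_T\le\gamma\|u\|_T$ on $\mathcal L_{2e}$.

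Let $\hat u(t)=\frac1\pi\,\mathrm{p.v.}\int_0^\infty\frac{u(s)}{t-s}ds$ be the Hilbert transform [11], and put $\sigma(u,y)=\int_0^\infty\hat u^\top y\,dt$. Plancherel's theorem gives

$$\langle u,y\rangle-j\sigma(u,y)=\frac1\pi\int_0^\infty\tilde u(j\omega)^*\tilde y(j\omega)\,d\omega. \tag{1}$$

Thus $\sigma$ is bilinear and antisymmetric, and $|\sigma(u,y)|\le\|u\|\|y\|$.

For $u\ne0$, let $y^\perp$ be the component of $y$ orthogonal to $u$, and define

$$z(u,y)=\frac{\langle u,y\rangle}{\|u\|^2}+j\frac{\|y^\perp\|}{\|u\|}. \tag{2}$$

This number has modulus $\|y\|/\|u\|$, and its argument $\theta\in[0,\pi]$ is the angle between $u$ and $y$.

The set $\mathrm{SG}(H)$ consists of the points $z(u,y)$ and $z(u,y)^*$ with $u\neq0$ and $y=Hu$. The signed graph $\mathrm{SSG}(H)$ keeps $z(u,y)$ when $\sigma(u,y)\ge0$ and keeps $z(u,y)^*$ when $\sigma(u,y)\le0$. The opposite convention would conjugate all signed graphs and leave their distances unchanged.

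The inverse graphs, marked by $\dagger$, are formed in the same way from the pairs $(y,u)$ with $y\ne0$. They consist of the reciprocals of the nonzero points. Points at infinity play no part in the distances and are omitted. Replacing $H$ by $-\tau H$ multiplies its graphs by $-\tau$.

We study the loop

$$w=u_1+\tau y_2,\qquad u_2=H_1u_1,\qquad y_2=H_2u_2, \tag{3}$$

that is, $w=F_\tau u_1$ with $F_\tau=I+\tau H_2H_1$. The interconnection of interest is $\tau=1$.

**Assumption 1.** The systems $H_1,H_2$ have gains at most $\gamma_1,\gamma_2\in(0,\infty)$. For every $\tau\in(0,1]$ the loop is well-posed, meaning that $F_\tau$ has a causal inverse on $\mathcal L_{2e}$.

The separation condition of [1] asks for $r>0$ such that

$$\operatorname{dist}\big(\mathrm{SSG}^\dagger(H_1),\mathrm{SSG}(-\tau H_2)\big)\ge r\quad\text{for all }\tau\in(0,1]. \tag{4}$$

The exceptional set $\mathcal W$ consists of the $w\in\mathcal L_2$ for which, for some $\tau\in(0,1]$, the signals in (3) satisfy

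$$\langle w,u_2\rangle=0,\qquad\|u_1\|=\|\tau y_2\|,\qquad\sigma(u_1,u_2)\,\sigma(u_2,\tau y_2)<0. \tag{5}$$

**Claim 1** ([1, Theorem 2]). *Under Assumption 1 and (4), the loop with $\tau=1$ is finite-gain stable on $\mathcal L_2\setminus\mathcal W$. That is, there is $\gamma$ such that $u_1\in\mathcal L_2$ and $\|u_1\|\le\gamma\|w\|$ for all $w\in\mathcal L_2\setminus\mathcal W$.*

### B. Motivating example

The next example shows that even the conclusion $u_1\in\mathcal L_2$ can fail.

**Example 1** (Claim 1 is false). With $\zeta=(1-s)/(1+s)$, define

$$K(s)=\begin{pmatrix}(\zeta+\zeta^3)/4&(3-\zeta^2)/4\\(3-\zeta^2)/4&\zeta/3\end{pmatrix},\qquad S=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

Take $H_1=SKS$ and $H_2=-K$. Both are stable, proper and rational. Since $S$ only exchanges the channels, $H_1$ and $K$ have the same graphs.

*Well-posedness.* At $s=0$ and $s=\infty$ we have $\zeta=\pm1$, and the squared Frobenius norm of $K$ is $31/36<1$. Hence $I-\tau KH_1$ is invertible at $s=\infty$, and Assumption 1 holds.

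*Separation.* For $s=j\omega$ with $\omega\in[0,\infty]$, we have $\zeta=e^{-j\phi}$ with $\phi=2\arctan\omega$, and

$$-\operatorname{Im}K(j\omega)=\sin\phi\begin{pmatrix}\cos^2\phi&-\frac12\cos\phi\\-\frac12\cos\phi&\frac13\end{pmatrix}.$$

This is positive definite for $\omega\notin\{0,1,\infty\}$. As $K$ is symmetric, $\operatorname{Im}(\xi^*K\xi)=\xi^*(\operatorname{Im}K)\xi$ for $\xi\in\mathbb C^2$. By (1), $\sigma(u,Ku)>0$ for all $u\ne0$. So $\mathrm{SSG}(K)$ lies in the closed upper half-plane, and $\mathrm{SSG}^\dagger(H_1)$ lies in the closed lower half-plane.

Let $\lambda$ be a real point in the closure of $\mathrm{SG}(K)$. By (2), $\|Ku-\lambda u\|=|z(u,Ku)-\lambda|\,\|u\|$, so $K-\lambda I$ is not bounded below. By Plancherel's theorem and compactness, $\lambda$ is an eigenvalue of $K(j\omega)$ for some $\omega\in[0,\infty]$. Definiteness forces $\omega\in\{0,1,\infty\}$. The matrix

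$$K(j)=\begin{pmatrix}0&1\\1&-j/3\end{pmatrix}$$

has characteristic polynomial $\lambda^2+j\lambda/3-1$, which has no real root. Thus $\omega\in\{0,\infty\}$, and $|\lambda|<1$.

Suppose that (4) fails for every $r>0$. Then $a_k-\tau_kb_k\to0$ for some $a_k\in\mathrm{SSG}^\dagger(H_1)$, $b_k\in\mathrm{SSG}(K)$ and $\tau_k\in(0,1]$. Along a subsequence, $b_k\to b$, $\tau_k\to\tau$ and $a_k\to\tau b$. This limit is nonzero because $|a_k|\ge1/\gamma_1$, and it is real because it lies in both half-planes. So $b$ and $1/(\tau b)$ are real points in the closure of $\mathrm{SG}(K)$ with product at least $1$. This contradiction proves (4).

*Instability.* Let $\tau=1$ and $w(t)=e^{-t}(1,1)^\top$. We have

$$I-K(j)H_1(j)=\begin{pmatrix}0&0\\2j/3&0\end{pmatrix},$$

whereas the first entry of $\tilde w(j)$ is nonzero. The rational Laplace transform of $u_1$ therefore has a pole at $s=j$, so $u_1\notin\mathcal L_2$.

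*The input is not exceptional.* Let $\tau\in(0,1]$. Whenever the integral $\langle w,u_2\rangle$ converges, it is the Laplace transform of $(1,1)u_2$ at $s=1$. Since $K(1)=H_1(1)=\frac34S$, it equals $12/(16-9\tau)\ne0$. Hence $w\notin\mathcal W$. ∎

Appendix B gives a counterexample with scalar signals.

## III. Signed separation with a tolerance

### A. Pairs with a nearly undetermined sign

The loop in Example 1 sustains the oscillation $u_1=(0,\cos t)^\top$, $u_2=(\cos t,0)^\top$. On long finite pieces of it, $\sigma$ is positive but negligible compared with the signal energy. The two signed graphs place these pieces near $-j$ and $+j$, and so report a large distance between almost identical trajectories.

The set $\mathcal W$ only accounts for points that are exactly conjugate. For nearly conjugate points, the constant $\delta$ in Case 2a of the proof in [1] has no uniform lower bound.

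We therefore single out the pairs on which $\sigma$ is small. For $\varepsilon\ge0$, let $\mathrm{SG}_\varepsilon(H)$ and $\mathrm{SG}^\dagger_\varepsilon(H)$ be the parts of $\mathrm{SG}(H)$ and $\mathrm{SG}^\dagger(H)$ generated by the pairs with

$$|\sigma(u,y)|\le\varepsilon\|u\|\|y\|.$$

These sets are symmetric about the real axis. Moreover, $\mathrm{SG}_0(H)\subset\mathrm{SSG}(H)\subset\mathrm{SG}_1(H)=\mathrm{SG}(H)$.

### B. An interconnection result

**Theorem 1.** *Let Assumption 1 and (4) hold. Suppose also that, for some $\varepsilon>0$,*

$$\operatorname{dist}\big(\mathrm{SG}_\varepsilon^\dagger(H_1),\mathrm{SG}_\varepsilon(-\tau H_2)\big)\ge r\quad\text{for all }\tau\in(0,1]. \tag{6}$$

*Then, for every $\tau\in(0,1]$ and every $w\in\mathcal L_2$, the solution of (3) satisfies $u_1\in\mathcal L_2$ and*

$$\|u_1\|\le c\|w\|,\qquad c=1+\max\{\gamma_2/r,\ 1/\varepsilon\}.$$

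The proof is in Appendix A. It rests on the fact that the point $z$ and the number $\sigma$ both depend Lipschitz-continuously on their second argument.

With $\varepsilon=0$, condition (6) already follows from (4). The only change to the hypotheses of Claim 1 is thus that $\varepsilon$ must be positive, however small. With $\varepsilon=1$, condition (6) is unsigned separation and implies (4). So Theorem 1 also contains the unsigned result [1, Theorem 1].

The correction preserves the example that motivates signed graphs in [1].

**Example 2** (Lead filter). Let $H_1=k/(s+1)^2$ with $k>0$, and $H_2=s/(s+1)$. The unsigned test covers only $k<8$ [1, Example 1]. We verify the hypotheses of Theorem 1 for every $k$, with $\varepsilon=1/(6k^2)$.

Assumption 1 holds because $H_1$ is strictly proper. By (1), $\mathrm{SG}(-\tau H_2)$ lies in the left half $D$ of the closed unit disc, and $\mathrm{SSG}(-\tau H_2)$ lies in the upper half of $D$.

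Let $y=H_1u$ with $\|y\|=1$. Put $z=z(y,u)$ and $m_p=\frac1\pi\int_0^\infty\omega^p|\tilde y|^2d\omega$. Then

$$k\operatorname{Re}z=1-m_2,\qquad k\,\sigma(y,u)=-2m_1<0,\qquad k^2|z|^2=1+2m_2+m_4.$$

The signed point is therefore $z^*$. Points with $|z|\ge2$ are at distance at least $1$ from $D$, so let $|z|\le2$.

If $|\sigma(y,u)|\le\varepsilon|z|$, Hölder's inequality gives $m_2^3\le m_1^2m_4\le4k^4\varepsilon^2<1/8$, so $\operatorname{Re}z\ge1/(2k)$. Otherwise, since $\sigma(y,y)=0$, we have $\operatorname{Im}z=\|u^\perp\|\ge|\sigma(y,u)|>\varepsilon/k$. Hence (4) and (6) hold with $r=\min\{1,1/(2k),\varepsilon/k\}$. ∎

## IV. System classes

We now give conditions under which (6) need not be checked. Call $H$ *regular* if for every $\delta>0$ there is $\varepsilon>0$ such that each point of $\mathrm{SG}_\varepsilon(H)$ lies within $\delta$ of $\mathrm{SSG}(H)$.

**Corollary 1.** *Let Assumption 1 and (4) hold. If $H_1$ or $H_2$ is regular, the loop is finite-gain stable on all of $\mathcal L_2$.*

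*Proof.* If (6) holds for some $\varepsilon>0$ after decreasing $r$, apply Theorem 1. Otherwise there are $a_k\in\mathrm{SG}^\dagger_{1/k}(H_1)$ and $b_k\in\mathrm{SG}_{1/k}(-\tau_kH_2)$ with $a_k-b_k\to0$. Both sequences are bounded, and we may conjugate $a_k$ and $b_k$ simultaneously.

If $H_2$ is regular, arrange that $a_k\in\mathrm{SSG}^\dagger(H_1)$. The distance from $b_k$ to $\mathrm{SSG}(-\tau_kH_2)$ tends to zero, contradicting (4).

If $H_1$ is regular, arrange that $b_k\in\mathrm{SSG}(-\tau_kH_2)$. The points $1/a_k$ approach $\mathrm{SSG}(H_1)$ and stay away from zero. So the $a_k$ approach $\mathrm{SSG}^\dagger(H_1)$, again contradicting (4). ∎

### A. Negative imaginary systems

Following [1, Definition 4], call $H$ *SSG-negative imaginary* with constant $\kappa>0$ if

$$\sigma(u,y)\ge\kappa\big(\|u\|\|y\|-|\langle u,y\rangle|\big)\quad\text{for all }u\in\mathcal L_2,\ y=Hu. \tag{7}$$

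We require $\kappa$ to be independent of $u$.

**Corollary 2.** *Let Assumption 1 and (4) hold. If one of $\pm H_1,\pm H_2$ satisfies (7), the loop is finite-gain stable on all of $\mathcal L_2$.*

*Proof.* Let $H$ satisfy (7) and have gain at most $\gamma$. A nonzero point of $\mathrm{SG}_\varepsilon(H)$ has $1-|\cos\theta|\le\varepsilon/\kappa$, so it lies within $2\gamma\sqrt{2\varepsilon/\kappa}$ of its conjugate. One of these two points belongs to $\mathrm{SSG}(H)$. Thus $H$ and $-H$ are regular, and Corollary 1 applies. ∎

### B. Linear systems

**Corollary 3.** *Let Assumption 1 and (4) hold. The loop is finite-gain stable on all of $\mathcal L_2$ in each of the following cases:*

1. *one system $H\in\{H_1,H_2\}$ is linear, and $\sigma(u,Hu)$ takes both positive and negative values;*
2. *both systems are scalar rational transfer functions.*

*Proof.* 1) Let $H$ have gain at most $\gamma$, put $Q(u)=\sigma(u,Hu)$, and fix $e_\pm$ with $Q(e_\pm)=\pm1$. Consider $\|u\|=1$ with $0\le Q(u)\le\varepsilon\gamma$. After changing the sign of $e_-$ if necessary, $Q(u+te_-)\le Q(u)-t^2$ for $t\ge0$. So $Q$ vanishes at $u+te_-$ for some $t\in[0,\sqrt{\varepsilon\gamma}]$. For small $\varepsilon$ this input is nonzero, and both of its points lie in $\mathrm{SSG}(H)$. If $-\varepsilon\gamma\le Q(u)<0$, use $e_+$ instead. Since $u\mapsto z(u,Hu)$ is uniformly continuous on $\frac12\le\|u\|\le2$, the system $H$ is regular.

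2) By (1), inputs whose spectrum concentrates at $\pm\omega$ show that the closure of $\mathrm{SSG}(H_i)$ contains $H_i(j\omega)^*$ for all $\omega\in[0,\infty]$. By (4), $1+\tau H_2(j\omega)H_1(j\omega)$ then has no zero for $(\omega,\tau)\in[0,\infty]\times[0,1]$. Compactness and Plancherel's theorem give estimate (8) below for some $c$, and Step 2 of Appendix A completes the proof. ∎

## V. Conclusions

Separation of signed scaled graphs does not imply stability, even outside the exceptional set of [1], because the sign can jump between nearly identical trajectories. For finite-gain systems in a loop that is well-posed at all scalings, it suffices also to separate the pairs with a nearly undetermined sign. Stability then holds for all inputs and has an elementary proof. For the classes in Corollaries 2 and 3, the original hypotheses suffice and the exceptional set can be removed.

## Appendix

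### A. Proof of Theorem 1

**Step 1: an estimate on $\mathcal L_2$.** We show that

$$\|u\|\le c\|F_\tau u\|\quad\text{for all }u\in\mathcal L_2,\ \tau\in[0,1]. \tag{8}$$

Put $y=H_1u$, $v=-\tau H_2y$ and $w=F_\tau u=u-v$. It suffices to bound either $\|u\|$ or $\|v\|$ by $(c-1)\|w\|$. We may assume $v\ne0$, so that $\tau$, $y$ and $u$ are nonzero.

If $\|w\|\ge r\|y\|$, then $\|v\|\le\gamma_2\|w\|/r$ and we are done. So let $\|w\|<r\|y\|$. Take components orthogonal to $y$. By (2) and $\big|\|u^\perp\|-\|v^\perp\|\big|\le\|w^\perp\|$,

$$|z(y,u)-z(y,v)|\le|z(y,w)|=\frac{\|w\|}{\|y\|}<r. \tag{9}$$

The same bound holds for the two conjugate points. Here $(y,u)$ is an inverse pair of $H_1$, and $(y,v)$ is a pair of $-\tau H_2$. By (4), $\sigma(y,u)$ and $\sigma(y,v)$ must therefore have opposite signs. By (6), $|\sigma(y,x)|>\varepsilon\|y\|\|x\|$ for at least one $x\in\{u,v\}$. For this $x$,

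$$\varepsilon\|y\|\|x\|<|\sigma(y,x)|\le|\sigma(y,u)-\sigma(y,v)|=|\sigma(y,w)|\le\|y\|\|w\|.$$

Hence $\|x\|\le\|w\|/\varepsilon$, which proves (8).

**Step 2: continuation.** Call $\tau$ *good* if $F_\tau^{-1}(\mathcal L_2)\subset\mathcal L_2$. Since $F_0=I$, the value $0$ is good.

Let $\tau$ be good, $u\in\mathcal L_{2e}$ and $T>0$. The signal $F_\tau^{-1}P_TF_\tau u$ lies in $\mathcal L_2$, and by causality it agrees with $u$ on $[0,T]$. Applying (8) to it gives, for any $\nu\in[0,1]$,

$$\|u\|_T\le c\|F_\tau u\|_T\le c\|F_\nu u\|_T+c\gamma_1\gamma_2|\nu-\tau|\,\|u\|_T.$$

If $|\nu-\tau|\le1/(2c\gamma_1\gamma_2)$, then $\|u\|_T\le2c\|F_\nu u\|_T$ for all $T$, so $\nu$ is good. The step size is fixed, so every $\tau\in[0,1]$ is good. Estimate (8) now gives the stated gain. ∎

**Remark 1.** Theorem 1 also holds, with $\gamma_1$ in place of $\gamma_2$ in $c$, if the dagger is moved to the second set in both (4) and (6). The relevant points are then reciprocals. The first inequality in (9) gives $|1/z(y,u)-1/z(y,v)|\le\gamma_1\|w\|/\|v\|$. So either $\|v\|\le\gamma_1\|w\|/r$ or these points are closer than $r$, and the rest is unchanged.

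### B. A scalar counterexample to Claim 1

This example is not used elsewhere. Its systems are nonlinear, time-varying and discontinuous.

Let $\chi_k$ be the indicator of $[k,k+1)$. Put $p_k=\sqrt2\cos(2\pi t)\chi_k$ and $q_k=\sqrt2\cos(4\pi t)\chi_k$. The signals $f=\sum_{k\ge3}p_k/\sqrt k$ and $g=\sum_{k\ge3}q_k/\sqrt k$ lie in $\mathcal L_{2e}\setminus\mathcal L_2$. For a constant $M\ge1$ chosen below, set

$$x_0=3M(\chi_0+\chi_1)+f,\qquad x_1=2M\chi_1+g,\qquad x_2=M\chi_2+f.$$

For $i=1,2$, let $R_i$ output $x_i$ on $[k,k+1)$ if its input equals $x_{i-1}$ almost everywhere on $[0,k)$, and zero otherwise. Take $H_1=R_1$ and $H_2=-R_2$.

*Assumption 1.* The loop is solved uniquely and causally, one interval at a time. Given $u\in\mathcal L_2$, let $N$ be the largest integer with $u=x_{i-1}$ on $[0,N)$. Then $y=R_iu=P_{N+1}x_i$. If $y\ne0$, then $N\ge i$ and

$$\|y\|=\|x_i\|_{N+1}<\|x_{i-1}\|_N\le\|u\|. \tag{10}$$

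So both gains are at most $1$.

*Instability.* For $\tau=1$, the input $w=x_0-x_2\in\mathcal L_2$ gives $u_1=x_0\notin\mathcal L_2$ and $\langle w,u_2\rangle=6M^2\ne0$. For $\tau<1$, the solution $u_1$ differs from $x_0$ on $[2,3)$. All loop signals then have compact support, and $\|\tau y_2\|<\|u_1\|$. Thus (5) never holds, and $w\notin\mathcal W$.

*Choice of $M$.* Reflection in time reverses the sign of $\sigma$. The reflection $t\mapsto k+l+1-t$ gives $\sigma(p_k,q_l)=-\sigma(p_l,q_k)$, so $\sigma(P_Nf,P_Ng)=0$ for integer $N$. For $m\le2$, both $\sigma(\chi_m,p_k)$ and $\sigma(\chi_m,q_k)$ are $O(1/k)$. Also $\sigma(\chi_0,\chi_1)=\sigma(\chi_1,\chi_2)>0$. Hence, for an absolute constant $C$, all $N\ge3$ and $i=1,2$,

$$\sigma(P_{N+1}x_{i-1},P_{N+1}x_i)\ge2M^2\sigma(\chi_0,\chi_1)-CM\ge1, \tag{11}$$

once $M$ is fixed large enough.

*Separation.* Consider pairs $(u,y)$ of $R_i$ with $\|y\|/\|u\|\to1$. By (10), $N\to\infty$, so $\|u\|^2\sim\|y\|^2\sim\log N$. The signal $e=u-P_{N+1}x_{i-1}$ is supported in $[N,\infty)$ and has norm $O(\sqrt{\log N})$. The norm of $y$ on $[N,\infty)$ is $N^{-1/2}$, and $p_k\perp q_k$. Therefore $\langle u,y\rangle=O(1)$ and $z(u,y)\to j$.

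The pulses $p_k,q_k$ have unit norm and zero mean. Their Hilbert transforms thus have unit norm and are $O((t-k)^{-2})$ for $t\ge k+2$. The transforms of $\chi_1,\chi_2$ are $O(1/t)$. So the norm of $\hat y$ on $[N,\infty)$ is

$$O\Big(N^{-1/2}+\sum_{k=3}^Nk^{-1/2}(N+1-k)^{-3/2}\Big)=O(N^{-1/2}).$$

It follows that $\sigma(e,y)=-\sigma(y,e)\to0$. By (11), $\sigma(u,y)>0$ eventually. Thus points of $\mathrm{SSG}(R_i)$ whose moduli tend to $1$ converge to $j$.

Finally, points of $\mathrm{SSG}^\dagger(H_1)$ have modulus at least $1$, and points of $\mathrm{SSG}(-\tau H_2)=\tau\,\mathrm{SSG}(R_2)$ have modulus at most $\tau$. If two sequences from these sets approached each other, their moduli and $\tau$ would tend to $1$. The sequences would then converge to $-j$ and $j$, a contradiction. Hence (4) holds. ∎
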